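\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\fstar}{f^{\star}}
\newcommand{\fhat}{\hat{f}}
\newcommand{\fref}{\hat{f}^{\mathrm{ref}}}
\newcommand{\fapp}{\hat{f}^{\mathrm{app}}}
\newcommand{\flog}{\hat{f}^{\mathrm{log}}}
\newcommand{\abar}{\bar{\alpha}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\RN}{\widehat{\mathcal{R}}_{N}}
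\newcommand{\rhoH}{\rho_{\mathrm{H}}}
\newcommand{\rhoL}{\rho_{\mathrm{L}}}
\newcommand{\Clip}{\operatorname{Clip}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\one}{\mathbf{1}}

\title{\bfseries Hellinger Decision Trees for Heavy-Tailed\\
Density Ratios: Sharp Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hellinger decision trees estimate a log density ratio by Newton boosting of the
balanced Hellinger risk. Liu and Guo recently showed that, under a condition on
the progress of training, they attain the classical rate
$N^{-2\abar/(2\abar+1)}$ up to logarithms when the ratio and its reciprocal are
sub-exponential. Here $\abar$ is the H\"older exponent per dimension. In this
paper, we determine how far the tail condition can be relaxed. With
polylogarithmically many boosting rounds, the classical rate survives if and
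only if the tails are stretched exponential. For polynomial tails of index
$\beta$, the sample size needed to reach excess risk $\varepsilon$ is
$\varepsilon^{-1-1/(2\abar)-1/(2\beta+1)}$, up to logarithms. The lower bound
concerns the output of the algorithm and holds simultaneously for all leaf
limits, learning rates, and clipping thresholds. The slowdown is avoidable: a
tree selected by the logistic risk replaces the sum of the last two exponents by
their maximum, with error still measured in Hellinger risk. Exact optimization
does not remove it. For $\calN(0,3)$ against $\calN(0,1)$, the best-tuned
minimizer of the empirical Hellinger risk converges at rate $N^{-1/2}$, while
the logistic tree achieves $N^{-2/3}$. The main technical step follows the
boosting trajectory and shows that any tuning able to resolve the center of the
distributions drives the estimate past the true ratio in their tails.

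\medskip
\noindent\textbf{Keywords:} Density ratio estimation, Hellinger risk, Newton
boosting, heavy tails, lower bounds
\end{abstract}

\section{Introduction}

Density ratios are often unbounded. The ratio of two Gaussian densities has
log-normal tails when the means differ and polynomial tails when the variances
differ. It is therefore important to know which tails an estimator of
$\fstar=\log(\dd P/\dd Q)$ can tolerate.

\citet{LiuGuo} analyze an estimator intended for unbounded ratios. It applies
$K$ rounds of Newton boosting, with trees of $L$ leaves, to the balanced
Hellinger risk, and clips the result to $[-B,B]$. Their estimation term is of
order $\ee^{B/2}KL/N$, up to logarithms. They assume that the ratio and its
reciprocal are sub-exponential, so that $\ee^{B}\asymp\log N$ suffices. Under a
further assumption on the progress of each round, $K\asymp\log N$ rounds then
give the classical nonparametric rate, up to logarithms.

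This tail condition excludes both Gaussian examples, and one might expect that a
finer analysis would remove it. The factor $\ee^{B/2}$ is the largest value of
the loss, and the region where the ratio is large carries little probability. We
show that the factor reflects the actual behavior of the method.

The reason can be described informally. Consider a region where the ratio is
about $R\gg1$ and has been fitted correctly. Each observation from $Q$ there has
weight $\sqrt R$, so a split that fits only noise gains about $\sqrt R/N$. In
the center of the distributions, the last useful splits gain only about $1/N$.
The trees therefore prefer noise in the tails to signal in the center.

A proof must overcome two obstacles. First, one pair of distributions has to
defeat all tunings at once, since the tuning may be chosen by validation. Second,
boosting changes the weights in every round. Early trees might make the tails
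unattractive to later ones, and later trees might repair the damage. We handle
these possibilities through three properties of the algorithm: its leaf values
are bounded, its trees are grown best-first, and its empirical risk never
increases.

\medskip
\noindent\textbf{Contributions.} Our results are as follows.
\begin{enumerate}
\item \textbf{A lower bound for the output of the algorithm.}
Theorem~\ref{thm:lower} holds for all leaf limits, learning rates, and clipping
thresholds, and for any number of rounds up to a prescribed limit. It needs no
assumption on the trajectory. On the distributions we construct, the progress
assumption in fact holds with constant one once the trees have enough leaves.

\item \textbf{The exact dependence on the tails.} Theorem~\ref{thm:upper} gives
a matching upper bound under the progress assumption. It follows that stretched
exponential tails are necessary and sufficient for the rate of \citet{LiuGuo}
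(Corollary~\ref{cor:iff}). For polynomial tails we obtain the exact exponent
(Corollary~\ref{cor:poly}).

\item \textbf{A separation between Hellinger and logistic trees.} Exact
minimizers of the empirical Hellinger risk have the same slow rate on a fixed
pair of Gaussians (Theorem~\ref{thm:gauss}). A tree selected by the logistic
risk has a strictly better exponent for every polynomial tail, although its
error is measured in Hellinger risk (Theorem~\ref{thm:logistic}).
\end{enumerate}

\noindent\textbf{Paper organization.} Section~\ref{sec:setup} recalls the risk
and the algorithm, and Section~\ref{sec:main} states the results.
Section~\ref{sec:related} discusses earlier work and the questions left open.
All proofs are in Appendix~\ref{sec:proofs}.

\section{Problem Formulation and Algorithm}
\label{sec:setup}

We work in the setting of \citet{LiuGuo}, writing empirical quantities as sums
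over observations.

\subsection{Balanced Hellinger Risk}

Let $P$ and $Q$ be mutually absolutely continuous distributions on $\bbR^d$,
with densities $p$ and $q$ relative to a measure $\mu$, and put
$\fstar=\log(p/q)$. The data are independent observations $X_1,\dots,X_N\sim P$
and $X'_1,\dots,X'_N\sim Q$. We write $n_P(E)$ and $n_Q(E)$ for the numbers of
observations of the two samples in a set $E$. The empirical risk is
\[
\RN[f]=\frac1{2N}\sum_{i=1}^N\bigl(\ee^{-f(X_i)/2}+\ee^{f(X'_i)/2}\bigr).
\]
Its expectation is smallest at $\fstar$, and the excess risk equals
\begin{equation}\label{eq:excess}
\calE[f]=\int\sqrt{pq}\,\Bigl(\cosh\frac{f-\fstar}{2}-1\Bigr)\dd\mu
=\frac12\int\bigl(\sqrt p\,\ee^{-f/4}-\sqrt q\,\ee^{f/4}\bigr)^2\dd\mu .
\end{equation}

\subsection{Hellinger Decision Trees}

The algorithm starts from $\fhat_0=0$. In round $t$, a set $E$ has weights
\[
a_t(E)=\sum_{X_i\in E}\ee^{-\fhat_t(X_i)/2},\qquad
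b_t(E)=\sum_{X'_i\in E}\ee^{\fhat_t(X'_i)/2},\qquad
w_t(E)=a_t(E)+b_t(E).
\]
With the convention $0/0=0$, its \emph{score} and \emph{impurity} are
\[
s_t(E)=\frac{(a_t(E)-b_t(E))^2}{4w_t(E)},\qquad
I_t(E)=\frac{a_t(E)b_t(E)}{w_t(E)}=\frac{w_t(E)}4-s_t(E).
\]
A box $A$ may be split into $A_1=A\cap\{x^{(j)}\le c\}$ and $A_2=A\setminus A_1$,
where $c$ belongs to a finite set of \emph{allowed split points} for coordinate
$j$. The \emph{gain} of the split is $s_t(A_1)+s_t(A_2)-s_t(A)$.

The tree of round $t$ is grown best-first from $\bbR^d$. At each step, a split
of largest gain over all current leaves is made, with ties broken arbitrarily.
Growth ends when there are $L$ leaves or no positive gain remains. On each leaf
$A$, the estimate is then updated with learning rate $0<\nu\le1$:
\[
\fhat_{t+1}=\fhat_t+2\nu\,\frac{a_t(A)-b_t(A)}{w_t(A)} .
\]
After $K$ rounds, the output is $\fhat_{K,B}=\Clip_B\fhat_K$, the truncation of
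$\fhat_K$ to $[-B,B]$. This is Algorithm~1 of \citet{LiuGuo}. Their second-order
decrease $\widehat{\mathcal D}_t$ is the sum of $s_t(A)/N$ over the leaves.

We say that splitting is \emph{exact} if any two observations with different
first coordinates are separated by an allowed split point. The class of sums of
at most $K$ axis-aligned trees with at most $L$ leaves each is $\calF_{K,L}$,
and $\calF_{K,L}(B)$ is its image under $\Clip_B$.

\section{Main Results}
\label{sec:main}

Section~\ref{sec:assumptions} states the assumptions. The lower bound is in
Section~\ref{sec:lower}, and the matching upper bound and resulting rates are in
Section~\ref{sec:upper}. Sections~\ref{sec:gauss} and~\ref{sec:logistic} treat
exact minimizers and logistic trees.

Throughout, $N$ is sufficiently large. The positive constants $c$ and $C$ may
change from line to line. They depend only on $d$ and the constants in the
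assumptions, and in upper bounds for the boosting algorithm also on $\nu$.

\subsection{Assumptions and Rate Exponents}
\label{sec:assumptions}

Fix $\kappa,\beta>0$ and a nonincreasing function
$\psi\colon[\ee,\infty)\to(0,\infty)$ with $\psi(x)\le\kappa x^{-\beta}$.

\begin{assumption}[Tail envelope of the ratio]\label{asm:ratio}
For all $x\ge\ee$, we have $(P+Q)\{|\fstar|>\log x\}\le\psi(x)$.
\end{assumption}

The sub-exponential condition of \citet{LiuGuo} gives $\psi(x)=C\ee^{-cx}$.
Finite moments $\bbE_Q(p/q)^{1+\beta}$ and $\bbE_P(q/p)^{1+\beta}$ give
$\psi(x)=\kappa x^{-\beta}$. The other assumptions are theirs.

\begin{assumption}[Input tails]\label{asm:input}
The expectation of $\exp(\|X\|_\infty/\kappa_{\mathrm{in}})$ is at most $2$
under both $P$ and $Q$.
\end{assumption}

\begin{assumption}[Smoothness]\label{asm:smooth}
The function $\fstar$ extends to $\bbR^d$ so that, for all $u>0$ and
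$x,y\in[-u,u]^d$,
\[
|\fstar(x)-\fstar(y)|\le H_0(1+u)^\zeta\sum_{j=1}^d
\Bigl(\frac{|x^{(j)}-y^{(j)}|}{2u}\Bigr)^{\alpha_j},\qquad 0<\alpha_j\le1 .
\]
\end{assumption}

Let $\calP(\psi)$ be the class of pairs satisfying
Assumptions~\ref{asm:ratio}--\ref{asm:smooth} with fixed constants $\zeta\ge1$,
$H_0\ge8$, and $\kappa_{\mathrm{in}}\ge4+4/\beta$. Put
$\abar^{-1}=\sum_j\alpha_j^{-1}$. The three exponents that occur below are
defined by
\begin{equation}\label{eq:exponents}
\frac1\rho=1+\frac1{2\abar},\qquad
\frac1{\rhoH}=1+\frac1{2\abar}+\frac1{2\beta+1},\qquad
\frac1{\rhoL}=1+\max\Bigl\{\frac1{2\abar},\frac1{2\beta+1}\Bigr\}.
\end{equation}
Thus $N^{-\rho}$ is the classical rate, and $\rhoH<\rhoL\le\rho$.

The last assumption is needed only for the upper bound on the boosting
algorithm. Let $u_N=\kappa_{\mathrm{in}}\log N$ and $\Omega_N=(-u_N,u_N]^d$. The
\emph{grid condition} requires that, in each coordinate $j$, the points
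$\pm u_N$ are allowed and every point between them is within
$C_{\mathrm{grid}}u_NL^{-\abar/\alpha_j}$ of an allowed point. Under this
condition, \citet[proof of Theorem~2]{LiuGuo} construct a tree partition with at
most $L$ leaves such that $\fstar$ oscillates by at most
$C(\log N)^\zeta L^{-\abar}$ on each leaf in $\Omega_N$. Their comparison tree
$\fref$ minimizes $\RN$ among trees on that partition that are bounded by $B$ and
vanish outside $\Omega_N$.

\begin{assumption}[Progress]\label{asm:progress}
For a constant $0<\omega\le1$ and all $t<K$, the trajectory satisfies
$2\widehat{\mathcal D}_t\ge\omega\,(\RN[\fhat_t]-\RN[\fref])$.
\end{assumption}

\subsection{Lower Bound for the Algorithm}
\label{sec:lower}

In our main theorem, $R$ is the size of the ratio in the tails, and $\bar K$ is
a limit on the number of rounds.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C_0\ge1$ with the following property. Suppose
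that an integer $\bar K\ge1$ and numbers $R,\varepsilon$ satisfy
\begin{equation}\label{eq:conditions}
\bar K\log^{13}N\le\sqrt R,\qquad
\frac{\sqrt R\log N}{N}\le\varepsilon\le
\min\biggl\{\Bigl(\frac{\sqrt R}{\bar KN\log^{13}N}\Bigr)^{\rho},\
\frac{\psi(C_0R)}{\sqrt R\log N}\biggr\}.
\end{equation}
Then there is a pair in $\calP(\psi)$ for which, with probability at least
$1-2/N$, every run of the algorithm with exact splitting satisfies
\[
\calE[\fhat_{K,B}]\ge c\,\varepsilon
\qquad\text{for all }K\le\bar K,\ L\ge1,\ 0<\nu\le1,\ B>0 .
\]
For this pair, Assumption~\ref{asm:progress} holds with $\omega=1$ whenever
$L\ge\varepsilon^{-1/(2\abar)}$. If $d=1$, the lower bound also holds with the
grid condition in place of exact splitting.
\end{theorem}

One event covers all tunings, so the bound applies to any choice among them by
validation or by an oracle. The threshold $\varepsilon^{-1/(2\abar)}$ is the leaf
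limit at which the approximation term $L^{-2\abar}$ reaches $\varepsilon$. Hence
imposing Assumption~\ref{asm:progress} does not exclude the example.

We sketch the construction, which has three parts. A \emph{core} carries a weak
signal that can be fitted only with many leaves. A \emph{guard} has ratio $C_0R$
and can be fitted only if $\nu K$ and $B$ are large. A \emph{plateau} has
constant ratio $R$, so one leaf would suffice for it. We show that when the trees
are large enough for the core, the empirical risk on the plateau decays almost as
fast as if no observation from $Q$ were there. By the time the guard can be
fitted, the estimate has overshot on the plateau, and it never returns. The
details are in Appendix~\ref{app:lower}.

\subsection{Matching Upper Bound and Convergence Rates}
\label{sec:upper}

The upper bound adapts the argument of \citet{LiuGuo}. The changes are that the
tail terms are expressed through $\psi$ and that the approximation term no longer
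carries the factor $\ee^{B/2}$.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $(P,Q)\in\calP(\psi)$ and suppose that the grid condition holds. Take
$K=\lceil2\log N/((2\nu-\nu^2)\omega)\rceil$, $B=\log R$ with $R\ge4\ee$, and
$(\log N)^{(\zeta+1)/\abar}\le L\le N$. With probability at least $1-C/N$, every
trajectory satisfying Assumption~\ref{asm:progress} has
\begin{equation}\label{eq:upper}
\calE[\fhat_{K,B}]\le(\log N)^C\Bigl(\frac{\sqrt R\,L}{N}+L^{-2\abar}\Bigr)
+C\,\frac{\psi(R/4)}{\sqrt R}.
\end{equation}
\end{theorem}

For the best $L$, the expression in parentheses is of order $(\sqrt R/N)^\rho$.
The two terms of \eqref{eq:upper} thus correspond to the two terms of the minimum
in \eqref{eq:conditions}. This identifies the tails for which the rate in
Corollary~6 of \citet{LiuGuo} remains valid.

\begin{corollary}[Admissible tails]\label{cor:iff}
Exactly one of the following cases applies.
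\begin{enumerate}
\item[(i)] For some $c>0$, we have $\psi(x)\le\exp(-x^c)$ for all large $x$.
Then $R$ and $L$ can be chosen so that the bound \eqref{eq:upper} is at most
$N^{-\rho}(\log N)^C$.
\item[(ii)] No such $c$ exists. Then, for every $D>0$ and infinitely many $N$,
there is a pair in $\calP(\psi)$ for which, with probability at least $1-2/N$,
every run with exact splitting and $K\le(\log N)^D$ has
$\calE[\fhat_{K,B}]\ge N^{-\rho}(\log N)^D$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Polynomial tails]\label{cor:poly}
Let $\psi(x)=\kappa x^{-\beta}$. Then $R$ and $L$ can be chosen so that the bound
\eqref{eq:upper} is at most $N^{-\rhoH}(\log N)^C$. Conversely, there is $c_1>0$
such that, for every $\bar K\le N^{c_1}$, the conclusion of
Theorem~\ref{thm:lower} holds with
\[
\varepsilon=\frac{N^{-\rhoH}}{\bar K\log^{13}N}.
\]
\end{corollary}

With polylogarithmically many rounds, the rate is therefore $N^{-\rhoH}$ up to
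logarithms. By \eqref{eq:exponents}, a polynomial tail costs Hellinger trees as
much as one extra input coordinate of smoothness $\beta+1/2$ would. The proofs
are in Appendix~\ref{app:upper}.

\subsection{Exact Minimizers and Gaussian Distributions}
\label{sec:gauss}

The pair in Theorem~\ref{thm:lower} is finitely supported and depends on $N$. For
exact minimizers of the empirical risk, the same phenomenon can be established
on fixed Gaussian distributions.

Let $d=1$, and allow splits at the midpoints between consecutive observations of
the pooled sample. A sum of $K$ trees with $L$ leaves is then a step function
with at most $K(L-1)$ jumps. Let $\tilde f_{S,B}$ be any minimizer of $\RN$ over
step functions with values in $[-B,B]$ and at most $S$ jumps, all at allowed
points. This includes minimizers with a penalty on the number of leaves.

\begin{theorem}[Gaussian pairs]\label{thm:gauss}
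Let $Q=\calN(0,1)$. With probability tending to one,
\[
\inf_{S\ge0,\,B>0}\calE[\tilde f_{S,B}]=
\begin{cases}
N^{-\frac{2(\sigma^2+1)}{5\sigma^2+1}+o(1)},
& P=\calN(0,\sigma^2),\ \sigma>1,\\[6pt]
N^{-2/3}\exp\Bigl(\bigl(\tfrac{2\xi}{3\sqrt3}+o(1)\bigr)\sqrt{\log N}\Bigr),
& P=\calN(\xi,1),\ \xi>0 .
\end{cases}
\]
\end{theorem}

The first exponent is $\rhoH$ with $\abar=1$ and $\beta=1/(\sigma^2-1)$, so two
Gaussians already realize the worst case. The second line shows that even a shift
of the mean costs more than any power of $\log N$. The proof is in
Appendix~\ref{app:gauss}.

\subsection{Comparison with Logistic Trees}
\label{sec:logistic}

We finally show that other estimators avoid this loss. The \emph{regular grid of
size $G$} cuts coordinate $j$ of $\Omega_N$ into
$\lfloor G^{\abar/\alpha_j}\rfloor$ equal parts. Put
$G_0=\lceil(\log N)^{(\zeta+1)/\abar}\rceil$ and $\lambda=(\log N)^{\zeta+3}$.
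The minimal logistic loss of a box is
\[
\Ent(A)=\inf_{\theta\in\bbR}
\bigl\{n_P(A)\log(1+\ee^{-\theta})+n_Q(A)\log(1+\ee^{\theta})\bigr\}.
\]
Choose a partition of $\Omega_N$ that minimizes $\sum_A(\Ent(A)+\lambda)$. For
$d=1$, all partitions into intervals compete. For $d\ge2$, we start from the
regular grid of size $G_0$ and allow an arbitrary axis-aligned tree in each cell.
The \emph{logistic tree} $\flog$ is zero outside $\Omega_N$, and on a leaf $A$ it
takes the smoothed value
\[
\flog|_A=\log\frac{n_P(A)+\log N}{n_Q(A)+\log N}.
\]

\begin{theorem}[Logistic trees]\label{thm:logistic}
For every pair in $\calP(\psi)$, with probability at least $1-C/N$,
\[
\calE[\flog]\le N^{-\rhoL}(\log N)^C .
\]
\end{theorem}

The proof is in Appendix~\ref{app:logistic}. If $d\ge2$, then $\abar\le1/2$ and
$\rhoL=\rho$ for every $\beta>0$. In that case polynomial tails do not affect the
exponent of the logistic tree, whereas they always reduce that of Hellinger
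trees. Table~\ref{tab:gauss} compares the two criteria in dimension one.

\begin{table}[ht]
\centering
\caption{Excess Hellinger risk against $Q=\calN(0,1)$, up to lower-order factors.}
\label{tab:gauss}
\begin{tabular}{lcc}
\toprule
$P$ & Best-tuned Hellinger minimizer & Logistic tree (upper bound)\\
\midrule
$\calN(1,1)$ & $N^{-2/3}\exp\bigl(\tfrac{2}{3\sqrt3}\sqrt{\log N}\bigr)$ & $N^{-2/3}$\\
$\calN(0,2)$ & $N^{-6/11}$ & $N^{-2/3}$\\
$\calN(0,3)$ & $N^{-1/2}$ & $N^{-2/3}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work and Discussion}
\label{sec:related}

We compare our results with work on density ratios and with work on boosting and
trees, and then describe what remains open.

\subsection{Unbounded Density Ratios and the Choice of Loss}

The closest work is \citet{LiuGuo}, which supplies the algorithm, the
assumptions, and the estimation bound that we use. \citet{Awaya} introduced
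additive trees for an equivalent population criterion. Upper bounds for unbounded
ratios with other estimators are given by \citet{XuYuHuang} and \citet{LiuFan}.
Our lower bounds address a different question, namely whether a restriction on
the tails is forced by the estimator itself.

In parametric models, the choice of classification loss is known to affect the
asymptotic variance of the resulting estimator \citep{Pihlaja,Uehara}.
Theorems~\ref{thm:gauss} and~\ref{thm:logistic} give a nonparametric counterpart
in which the exponent changes. The difference arises because the loss also
decides where the leaves are placed.

\subsection{Lower Bounds for Boosting and Trees}

Newton boosting of the exponential loss is the Gentle AdaBoost procedure of
\citet{Friedman}. The sensitivity of this loss to noise has long been discussed,
and \citet{Mease} observed that boosted probability estimates drift toward zero
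and one. \citet{Long} showed that label noise can defeat convex potential
boosters in classification error. Their result includes the logistic loss,
whereas ours separates the two losses. For a single tree, the minimal empirical
Hellinger risk is the square-root impurity of \citet{Kearns}, which is closely
related to the splitting rule of \citet{Cieslak}.

The lower bounds of \citet{TanKB} rely on interactions that greedy splits cannot
detect. \citet[Lemma~B.8]{Vu} show that small positive gains can divert a
best-first dyadic tree. Both are failures of optimization, while the loss found
here persists under exact optimization. In spirit, it is closer to the result of
\citet{XuCaiTan} that one minimum leaf size cannot suit two locations of different
smoothness. Our proof uses splits near the ends of a leaf, whose large gains
underlie the end-cut preference described by \citet{Breiman}.

Oracle inequalities for optimal trees are given by \citet{Blanchard} and
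\citet{XuGhoshTan}. The latter also treat heavy-tailed regression noise, with
rates that they note are not minimax. The oracle step in
Theorem~\ref{thm:logistic} is of this standard kind. We apply it separately on
each block of a coarse partition, which is what permits the passage to Hellinger
risk.

\subsection{Future Work}

Our results have three limitations.
\begin{itemize}
\item The bounds match in the exponent when $K=N^{o(1)}$, and the gap to $\rhoL$
persists for small powers of $N$. We do not know the rate when arbitrarily many
small trees are allowed.
\item Theorem~\ref{thm:gauss} concerns exact minimizers. We have not proved it for
the boosting trajectory, because our argument for the trajectory uses that the
signal in the core is weak.
\item The logistic tree is an exact minimizer with smoothed leaf values. Whether
greedy logistic boosting attains $N^{-\rhoL}$ under a progress assumption is open.
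\end{itemize}

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Auxiliary Results}

By the relative Vapnik--Chervonenkis inequalities
\citep[Theorem~5.1]{Boucheron}, with probability at least $1-1/N$ every
axis-aligned box $E$, including every single point, satisfies
\begin{equation}\label{eq:counts}
\bigl|\sqrt{n_P(E)}-\sqrt{NP(E)}\bigr|+\bigl|\sqrt{n_Q(E)}-\sqrt{NQ(E)}\bigr|
\le C\sqrt{\log N}.
\end{equation}
We also use four results of \citet{LiuGuo}, none of which involves a tail
condition. Let $L\ge2$ and $\Gamma=KL\log(dKL)(\log N)/N$.
\begin{itemize}
\item[(F1)] (Their Appendix~A.1.) The pseudodimension of $\calF_{K,L}$ is at most
$CKL\log(dKL)$.
\item[(F2)] (Their Lemma~8.) Consider a class of functions $g$, containing $0$,
with $|g|\le1$ and $\bbE g^2\le\bbE g$. Suppose its $L^1$ covering numbers at
radius $r$ are at most $(\ee/r)^V$ for every probability measure. With probability
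at least $1-1/N$, the empirical mean of every $g$ over $N$ observations is within
$\frac14\bbE g+CV(\log N)/N$ of $\bbE g$.
\item[(F3)] (Their Theorem~1.) With probability at least $1-1/N$, all
$f,f'\in\calF_{K,L}(B)$ satisfy
\[
\calE[f]\le\tfrac53\calE[f']+\tfrac43\max\{0,\RN[f]-\RN[f']\}+C\ee^{B/2}\Gamma .
\]
\item[(F4)] (The proof of their Theorem~4.) Assumption~\ref{asm:progress} implies
$\RN[\fhat_K]\le\RN[\fref]+\exp(-(2\nu-\nu^2)\omega K/2)$.
\end{itemize}

The next lemma collects the deterministic properties of a boosting round. Part
(a) and the first inequality in (c) also appear in \citet{LiuGuo}.

\begin{lemma}\label{lem:round}
Every run of the algorithm has the following properties.
\begin{enumerate}
\item[(a)] $|\fhat_t|\le2\nu t$.
\item[(b)] Let $\pi=b_t(A)/w_t(A)$. Splitting $A$ into $E$ and $A\setminus E$ has
gain at least $(b_t(E)-\pi w_t(E))^2/w_t(E)$. In particular, $s_t$ is subadditive
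and $I_t$ is superadditive over disjoint sets.
\item[(c)] Every node $A$ of the tree grown in round $t$ satisfies
\[
w_{t+1}(A)\le w_t(A),\qquad w_{t+1}(A)\le\ee^{-\nu}w_t(A)+12\nu I_t(A).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $|a_t-b_t|\le w_t$. Since $s=w/4-b+b^2/w$, the gain of a
split equals $\sum_{i=1,2}w(A_i)\,(b(A_i)/w(A_i)-\pi)^2$, which gives (b).

By superadditivity of $I_t$, it suffices to prove (c) for a leaf, and by symmetry
we may assume $\pi\le1/2$. With $x=1-2\pi$, the update gives
$w_{t+1}(A)=w_t(A)\varphi(x)$, where $\varphi(x)=\cosh\nu x-x\sinh\nu x$. As
$\cosh\nu x-1=\tanh(\nu x/2)\sinh\nu x$, we have $\varphi\le1$ on $[0,1]$. Also
$\varphi(1)=\ee^{-\nu}$ and $|\varphi'|\le3\nu$ on $[0,1]$, so
$\varphi(x)\le\ee^{-\nu}+6\nu\pi$. Finally, $\pi w_t(A)\le2I_t(A)$.
\end{proof}

\subsection{Proof of the Lower Bound}
\label{app:lower}

We first construct the pair, then analyze the trajectory, and finally prove
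Theorem~\ref{thm:lower}. All $o(\cdot)$ terms are uniform over the parameters in
\eqref{eq:conditions} and over the tuning.

\subsubsection{Construction}

Fix $\eta=10^{-12}$, $C_0=1/\eta$, and $\Lambda=200$. With a large constant $C_1$,
put
\[
n=\Bigl\lceil\frac{N\varepsilon\log N}{\sqrt R}\Bigr\rceil,\quad
M=\eta Rn,\quad Z=\frac M{\sqrt R},\quad
L_0=\lceil n\log^{10}N\rceil,\quad
m=2\lceil C_1\bar Kn\log^{11}N\rceil,
\]
and let $h=\sqrt\varepsilon$. Conditions \eqref{eq:conditions} give
$\log^{26}N\le R\le N$, $\log^2N\le n\le N$, and
\begin{equation}\label{eq:sizes}
Z\asymp N\varepsilon\log N,\qquad
\frac MN\le2\eta\,\psi(C_0R)=o(1),\qquad
m\log N=o(Z),\qquad
m=o(\varepsilon^{-1/(2\abar)}).
\end{equation}
Write $\one=(1,\dots,1)$, $v=3+\log(C_0R)$, and
$\varrho(x,y)=\sum_j(|x^{(j)}-y^{(j)}|+|x^{(j)}-y^{(j)}|^{\alpha_j})$. The support
consists of two tails and a core.

\medskip
\noindent\textbf{The tails.} The upper tail $\calT_+$ consists of a guard and $n$
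plateau atoms:
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & Position & $P$-mass & $Q$-mass & $\fstar$\\
\midrule
Guard & $v\one$ & $10M/N$ & $10\eta^2n/N$ & $\log(C_0R)$\\
Plateau atom $i=1,\dots,n$ & $(2v+i/n)\one$ & $\eta R/N$ & $\eta/N$ & $\log R$\\
\bottomrule
\end{tabular}
\end{center}
The lower tail is $\calT_-=-\calT_+$, with the roles of $P$ and $Q$ exchanged.
Every statement below about $\calT_+$ has a mirror image for $\calT_-$.

\medskip
\noindent\textbf{The core.} The core contains two \emph{buffers} at $\pm2\cdot\one$,
each with mass $1/4$ under both distributions. It also contains points
$z_1,\dots,z_m\in[-1,1]^d$ with distinct first coordinates and
$\varrho(z_i,z_k)\ge m^{-\abar}/2$ for $i\ne k$. To obtain them, slightly perturb
$m$ points of the lattice in $[0,1)^d$ with spacings $m^{-\abar/\alpha_j}$. By
\eqref{eq:sizes}, their mutual distances are at least $h$.

We choose signs $\sigma_i\in\{\pm1\}$ with $\sum_i\sigma_i=0$ such that
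\begin{equation}\label{eq:signs}
\#\{i:\sigma_if(z_i)\le0\}\ge m/4\qquad\text{for all }f\in\calF_{\bar K,L_0}.
\end{equation}
Such signs exist. By (F1) and Sauer's lemma, if $C_1$ is large, this class
produces at most $2^{0.1m}$ sets $\{i:f(z_i)>0\}$. A Hamming ball of radius $m/4$
has at most $2^{0.82m}$ elements, while there are at least $2^m/(m+1)$ balanced
sign vectors. We give $z_i$ the $P$-mass $c_m\ee^{\sigma_ih/2}$ and the $Q$-mass
$c_m\ee^{-\sigma_ih/2}$. The same constant $c_m\ge1/(3m)$ normalizes both
distributions, and $\fstar(z_i)=\sigma_ih$.

\medskip
\noindent\textbf{The assumptions.} We have $|\fstar|\le1$ on the core and
$|\fstar|\le\log(C_0R)$ on the tails, whose $(P+Q)$-mass is at most
$24M/N\le\psi(C_0R)$. This gives Assumption~\ref{asm:ratio}. The expectations in
Assumption~\ref{asm:input} are at most
$\ee^{1/2}+C\psi(C_0R)R^{\beta/2}\le2$. On the support, $\fstar$ is $2$-Lipschitz
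for the metric $\varrho$, so it has an extension to $\bbR^d$ with the same
constant. For $0\le r\le2u$, we have
$r+r^{\alpha_j}\le4(1+u)(r/2u)^{\alpha_j}$. Hence Assumption~\ref{asm:smooth}
holds with $H_0=8$ and $\zeta=1$.

\medskip
\noindent\textbf{The sample.} Let $J=\lceil\log N\rceil$. The probability that $J$
given plateau atoms of $\calT_+$ all receive an observation from $Q$ is at most
$N^J(\eta/N)^J=\eta^J$. Therefore, with probability at least $1-2/N$, inequality
\eqref{eq:counts} holds and
\begin{equation}\label{eq:empty}
\text{any $J$ consecutive plateau atoms of $\calT_+$ include one with $n_Q=0$,}
\end{equation}
together with the mirror statement. We work on this event from now on, and the
rest of the argument is deterministic.

By \eqref{eq:counts}, the following counts are $1+o(1)$ times their means: both
counts at each buffer and at the guard, the count $n_P$ at each plateau atom, and
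the count $n_Q$ of the whole plateau. Since $\sqrt{n_Q(z)}\le n_Q(z)$ at the
plateau atoms, we obtain
\begin{equation}\label{eq:floor}
w_0(\calT_+)=(11+o(1))M,\qquad
\sum_{z\in\calT_+}\sqrt{n_P(z)n_Q(z)}
\le11\sqrt\eta\,Z+2\eta n\sqrt{2\eta R}\le14\sqrt\eta\,Z .
\end{equation}
At every atom, $a_t(z)b_t(z)=n_P(z)n_Q(z)$ for all $t$. Define
\[
\Xi_t=\sum_{z\in\mathrm{core}}\bigl(\sqrt{a_t(z)}-\sqrt{b_t(z)}\bigr)^2
=w_t(\mathrm{core})-2\sum_{z\in\mathrm{core}}\sqrt{n_P(z)n_Q(z)} .
\]
Then \eqref{eq:counts}, \eqref{eq:sizes}, and
$(\sqrt a+\sqrt b)^2\le2(a+b)$ give
\begin{equation}\label{eq:core}
\Xi_0\le C(Nh^2+m\log N)=o(Z),\qquad
\sum_{z\in\mathrm{core}}s_t(z)\le\Xi_t/2 .
\end{equation}

\subsubsection{Analysis of the Trajectory}

Let $T$ be the first integer with $\ee^{\nu T}\ge\Lambda\sqrt R$, and put
$M_t=M\ee^{-\nu t}$. By Lemma~\ref{lem:round}(a), no weight can decay faster than
$\ee^{-\nu t}$. The next lemma shows that the tails nearly attain this speed up to
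time $T$.

\begin{lemma}\label{lem:trajectory}
If $L\ge L_0$, then $\Xi_t\le\Xi_0$ and $w_t(\calT_\pm)\le11.5M_t$ for all
$t\le T$.
\end{lemma}

\begin{proof}
The claim holds at $t=0$. Suppose that it holds up to some $t<T$, and consider
round $t$. Note that $M_t>Z/\Lambda$. Put $g=\sqrt R/\log^{10}N$ and
$\delta=1/\log^2N$.

\medskip
\noindent\emph{Step 1: the tails are detached from the core.} By
Lemma~\ref{lem:round}(a), the guard has $a_t\ge9.9M_t$. All other weight in
$\calT_+$ therefore sums to at most $1.6M_t$, and
\[
s_t(\calT_+)\ge\frac{8.3^2}{4\cdot11.5}M_t\ge1.4M_t,\qquad
s_t(E)\le0.4M_t\quad\text{for each subset $E$ of the plateau.}
\]
A set $V$ containing a buffer has $w_t(V)\ge N/3$. By \eqref{eq:core} and
subadditivity of $s_t$,
\[
s_t(V)\le2s_t(V\cap\mathrm{core})+\frac{2(23M_t)^2}{4N/3}
\le\Xi_0+\frac{CM_t^2}{N}=o(M_t).
\]
Now consider a node whose atoms are the whole core and one or both whole tails, as
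is the case at the root. The buffers and the tails lie on the diagonal. So, in any
coordinate, a nontrivial split does one of three things: it puts a buffer on each
side, it detaches some plateau atoms of one tail, or it detaches a whole tail. The
gains in these cases are $o(M_t)$, at most $M_t/2$, and at least $M_t$. Thus the
best split of such a node detaches a whole tail, and its gain exceeds $g$.

\medskip
\noindent\emph{Step 2: at some stage all gains are small.} Call the growing tree
\emph{saturated} if no current leaf has a split with gain above $g$. Growth is
best-first, so every split made before the first saturated stage has gain above
$g$. At most two of these splits detach a tail, and at most $n$ lie within each
tail. The remaining ones lie within the core, and by \eqref{eq:core} their gains
sum to at most $\Xi_t/2\le Z$. The total number is at most $2+2n+Z/g<L_0-1$.

Hence the tree passes through a saturated stage. By Step~1, the core and the two
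tails lie in different leaves at that stage. These leaves are nodes of the final
tree, so Lemma~\ref{lem:round}(c) gives $\Xi_{t+1}\le\Xi_t$.

\medskip
\noindent\emph{Step 3: saturated leaves in a tail have small impurity.} Let $A$ be
a leaf of the saturated stage that meets $\calT_+$, and let $\pi=b_t(A)/w_t(A)$.
If $\pi=0$, then $I_t(A)=0$, so assume $\pi>0$. The atoms of $A$ are consecutive,
and any upper segment $E$ of them can be split off. By
Lemma~\ref{lem:round}(b),
\begin{equation}\label{eq:segment}
|b_t(E)-\pi w_t(E)|\le\sqrt{g\,w_t(E)} .
\end{equation}
This also holds if $E$ is empty or contains all atoms of $A$.

Suppose first that $A$ has more than $J$ atoms. By \eqref{eq:empty}, one of its top
$J$ atoms, say $z$, has $n_Q(z)=0$. Let $E$ be the segment that starts at $z$. Since
$\ee^{\nu t}<\Lambda\sqrt R$, Lemma~\ref{lem:round}(a) and \eqref{eq:counts} give
\[
a_t(z)\ge c\sqrt R,\qquad b_t(E)\le C\sqrt R\log N .
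\]
From \eqref{eq:segment} we get
$\pi w_t(E)\le b_t(E)+\pi w_t(E)/2+g/(2\pi)$, and hence
$w_t(E)\le C\sqrt R(\log N)/\pi^2$. Applying \eqref{eq:segment} to both $E$ and
$E\setminus\{z\}$ gives $\pi a_t(z)\le2\sqrt{g\,w_t(E)}$. It follows that
\[
\pi^4\le\frac{Cg\log N}{\sqrt R}=\frac{C}{\log^9N}.
\]
Thus $\pi\le\delta$ and $I_t(A)\le\delta w_t(A)$.

Suppose next that $A$ has at most $J$ atoms. Each atom $z$ is the difference of two
segments, so $|(1-\pi)b_t(z)-\pi a_t(z)|\le2\sqrt{g\,w_t(A)}$. The smaller of
$(1-\pi)b_t(z)$ and $\pi a_t(z)$ is at most their geometric mean, which is at most
$\frac12\sqrt{n_P(z)n_Q(z)}$. Since $I_t(A)=(1-\pi)b_t(A)$, summation gives
\[
I_t(A)\le\frac12\sum_{z\in A}\sqrt{n_P(z)n_Q(z)}+2J\sqrt{g\,w_t(A)}
\le\frac12\sum_{z\in A}\sqrt{n_P(z)n_Q(z)}+\delta w_t(A)+\frac{J^2g}{\delta}.
\]
At most $n+1$ leaves meet $\calT_+$, and $(n+1)J^2g/\delta=o(Z)$. By
\eqref{eq:floor}, their total impurity is at most
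$\delta w_t(\calT_+)+8\sqrt\eta\,Z$.

\medskip
\noindent\emph{Step 4: the recursion.} Lemma~\ref{lem:round}(c) now gives
\[
w_{t+1}(\calT_+)\le\ee^{-\nu}(1+33\nu\delta)\,w_t(\calT_+)+96\nu\sqrt\eta\,Z,
\]
and the same inequality holds in all earlier rounds. We have $\delta\nu T=o(1)$ and
$\nu\sum_{k=1}^{T}\ee^{\nu k}\le2\ee^{\nu T}\le2\ee\Lambda\sqrt R$. Iterating and
using \eqref{eq:floor}, we obtain
\[
\ee^{\nu(t+1)}w_{t+1}(\calT_+)
\le(1+o(1))\bigl(11+192\,\ee\Lambda\sqrt\eta\bigr)M\le11.5M .
\]
The lower tail is symmetric, which completes the induction.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm:lower}}]
We distinguish three cases and use \eqref{eq:excess} in each.

\emph{Case 1: $L<L_0$.} Then $\fhat_K\in\calF_{\bar K,L_0}$. Clipping preserves
signs, so by \eqref{eq:signs} the error is at least $h$ at $m/4$ points of the core.
Hence $\calE[\fhat_{K,B}]\ge(m/4)\,c_mh^2/8\ge c\varepsilon$.

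\emph{Case 2: $K<T$ or $B<\log R+2$.} Then $\fhat_{K,B}\le\log R+2\log\Lambda$
everywhere, so the error at the guard is at least $2$. The guard contributes
$10\sqrt\eta\,Z/N$ to $\int\sqrt{pq}\,\dd\mu$, and therefore
$\calE[\fhat_{K,B}]\ge cZ/N\ge c\varepsilon$.

\emph{Case 3: $L\ge L_0$, $K\ge T$, and $B\ge\log R+2$.} The total weight never
increases, and $\Xi_K\ge0$. Lemma~\ref{lem:trajectory} thus gives
\[
w_K(\calT_+)\le w_T(\calT_+)+w_T(\calT_-)+\Xi_T\le23M_T+\Xi_0\le24Z/\Lambda .
\]
A plateau atom with $\fhat_K\le\log R+2$ has weight at least
$0.9\eta R/(\ee\sqrt R)\ge Z/(4n)$. There are at most $96n/\Lambda<n/2$ such atoms.
At all other plateau atoms, $\fhat_{K,B}\ge\fstar+2$. Each of them contributes
$Z/(nN)$ to $\int\sqrt{pq}\,\dd\mu$, so again
$\calE[\fhat_{K,B}]\ge cZ/N\ge c\varepsilon$.

The allowed split points were used only when $L\ge L_0$, to separate consecutive
tail atoms from each other and from the buffers. These atoms lie in
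$[-u_N,u_N]^d$ and are at least $1/n$ apart. For $d=1$, the grid condition gives
spacings of at most $C(\log N)/L_0<1/n$, so it also suffices.

It remains to verify Assumption~\ref{asm:progress} for exact splitting. If
$L\ge\varepsilon^{-1/(2\abar)}$, then $L$ exceeds the number of atoms by
\eqref{eq:sizes}, and each tree stops with no positive gain. The atoms have
distinct first coordinates. By Lemma~\ref{lem:round}(b), all observed atoms in a
leaf then have the same ratio $b_t/w_t$. Hence
\[
2N\widehat{\mathcal D}_t=2\sum_zs_t(z)
\ge\frac12\sum_z\bigl(\sqrt{a_t(z)}-\sqrt{b_t(z)}\bigr)^2
=N\Bigl(\RN[\fhat_t]-\inf_f\RN[f]\Bigr),
\]
which gives $\omega=1$ for any comparison tree.
\end{proof}

\subsection{Proofs of the Upper Bound and the Rates}
\label{app:upper}

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm:upper}}]
On the comparison partition, let $\fapp$ take the value of $\Clip_B\fstar$ at the
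midpoint of each leaf in $\Omega_N$, and let it vanish elsewhere. The oscillation
of $\fstar$ on these leaves is at most $\tau=C(\log N)^\zeta L^{-\abar}\le1$.

On $\Omega_N\cap\{|\fstar|\le B\}$, the integrand of $\calE[\fapp]$ is at most
$\tau^2\sqrt{pq}$. On $\Omega_N\cap\{\fstar>B\}$, we have $B-1\le\fapp\le B$ and
$q\le p/R$, so it is at most $2p/\sqrt R$. The region where $\fstar<-B$ is
symmetric. Outside $\Omega_N$, the integrand is at most $(p+q)/2$, whose integral
is at most $2/N$. Thus
\begin{equation}\label{eq:approx}
\calE[\fapp]\le\tau^2+2\psi(R)/\sqrt R+2/N .
\end{equation}

For the effect of clipping, we follow the proof of Theorem~4 in \citet{LiuGuo}.
Write $P_N=n_P/N$ and $Q_N=n_Q/N$. For every $f$, the difference
$\RN[\Clip_Bf]-\RN[f]$ equals
\[
\frac14\int_B^\infty\ee^{-y/2}\bigl(P_N\{f>y\}-\ee^yQ_N\{f>y\}
+Q_N\{f<-y\}-\ee^yP_N\{f<-y\}\bigr)\dd y .
\]
By (F1) and (F2), with probability at least $1-C/N$, all sets $E=\{f>y\}$ with
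$f\in\calF_{K,L}$ satisfy
\[
P_N(E)\le2P(E)+C\Gamma\le\tfrac R2Q(E)+2\psi(R/4)+C\Gamma
\le RQ_N(E)+2\psi(R/4)+CR\Gamma,
\]
and the mirror inequality holds for $\{f<-y\}$. Hence clipping increases the
empirical risk by at most $C(\sqrt R\,\Gamma+\psi(R/4)/\sqrt R)$. By (F4), we have
$\RN[\fhat_K]\le\RN[\fapp]+1/N$. Combining (F3) with \eqref{eq:approx} proves
\eqref{eq:upper}.
\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Corollary~\ref{cor:iff}}]
In case (i), take $R=4(\log N)^{1/c}$ and $L=\lceil N^{1-\rho}\rceil$.

In case (ii), fix a small $c>0$. There are arbitrarily large $x$ with
$\psi(x)>\exp(-x^c)$. For such $x$, put $R=x/C_0$ and
$N=\lceil\exp(2x^c/\rho)\rceil$. Then $R\asymp(\log N)^{1/c}$ and
$\psi(C_0R)\ge N^{-\rho/2}$. If $c$ is small enough in terms of $D$ and $\rho$,
conditions \eqref{eq:conditions} hold with $\bar K=\lceil(\log N)^D\rceil$ and
$\varepsilon=N^{-\rho}(\log N)^{D+1}$. Theorem~\ref{thm:lower} gives the claim.
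\end{proof}

\begin{proof}[\normalfont\textbf{Proof of Corollary~\ref{cor:poly}}]
Take $R=N^{2\rhoH/(2\beta+1)}$, so that
$R^{-\beta-1/2}=(\sqrt R/N)^\rho=N^{-\rhoH}$. The upper bound follows with
$L=\lceil N^{\rhoH/(2\abar)}\rceil$. For the stated $\varepsilon$, conditions
\eqref{eq:conditions} hold as soon as
$c_1<\rhoH\min\{1/(2\abar),1/(2\beta+1)\}$.
\end{proof}

\subsection{Proof of the Gaussian Rates}
\label{app:gauss}

The lower bound is an exchange argument. If a minimizer were too accurate, moving
two of its jumps from the center to the tail would reduce its empirical risk.

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm:gauss}}]
For $\log^6N\le R\le N$, define the intervals
\[
U=\{x>0:-1\le\fstar(x)-\log R\le0\},\qquad
U'=\{x>0:3\le\fstar(x)-\log R\le4\}.
\]
Suppose that $NP(U)\ge R\log N$. We claim that, on the event \eqref{eq:counts} and
for a small constant $c_2$, every minimizer $f=\tilde f_{S,B}$ satisfies
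\begin{equation}\label{eq:exchange}
\calE[f]\ge\varepsilon:=c_2\min\biggl\{\Bigl(\frac{\sqrt R}{N\log N}\Bigr)^{2/3},\
\frac{P(U)}{\sqrt R},\ \frac{P(U')}{\sqrt R}\biggr\}.
\end{equation}
Assume the contrary. On $U\cup U'$ we have $\sqrt{pq}\asymp p/\sqrt R$. Then
$B\ge\log R+2$, since otherwise the error is at least $1$ throughout $U'$.
Likewise, $f\le\log R+1$ on a subset of $U$ with $P$-mass at least $P(U)/2$.

\emph{Adding two jumps in the tail.} The allowed points divide the line into cells
with one observation each. By \eqref{eq:counts}, every cell has $P$-mass at most
$C(\log N)/N$, and $n_Q(U)\le CNP(U)/R$. So at least $cNP(U)/\log N$ cells inside
$U$ contain an observation from $P$ and have $f\le\log R+1$. They belong to at most
$n_Q(U)+1$ runs of consecutive cells with no observation from $Q$. Some run contains
at least $cR/\log N$ of them. Raising $f$ to $B$ on this run adds at most two jumps
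and decreases $2N\RN[f]$ by at least $c\sqrt R/\log N$.

\emph{Removing two jumps in the center.} On $[1,2]$, the densities and the derivative
of $\fstar$ lie between positive constants. A step function with $k$ jumps there has
excess risk at least $c(k+1)^{-2}$. So $f$ has at least $c\varepsilon^{-1/2}$ jumps in
$[1,2]$, and three adjacent pieces $A_1,A_2,A_3\subset[1,2]$ have total length at most
$C\sqrt\varepsilon$. Replace $f$ on them by $\theta=\fstar(x_0)$, where $x_0\in A_1$.
This removes at least two jumps. The former contribution of $A_i$ to $2N\RN[f]$ was at
least $2\sqrt{n_P(A_i)n_Q(A_i)}$. By \eqref{eq:counts}, the increase is at most
\[
\sum_{i=1}^3\bigl(\sqrt{n_P(A_i)}\,\ee^{-\theta/4}
-\sqrt{n_Q(A_i)}\,\ee^{\theta/4}\bigr)^2\le C(\log N+N\varepsilon^{3/2}).
\]
For small $c_2$, this is less than the decrease in the tail. This contradicts
minimality and proves \eqref{eq:exchange}.

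\emph{The upper bound.} Moving each jump of a step function to the allowed point in
the same gap of the sample, and deleting jumps outside its range, leaves the empirical
risk unchanged. So $\RN[\tilde f_{L,B}]\le\RN[\fapp]$, where $\fapp$ is built as in
Appendix~\ref{app:upper} on a regular partition. By (F3) and \eqref{eq:approx}, the
bound \eqref{eq:upper} holds for $\tilde f_{L,B}$ with $\abar=1$. We take
$L=\lceil(N/\sqrt R)^{1/3}\rceil$.

\emph{The choice of $R$.} Let $P=\calN(0,\sigma^2)$ and $\beta=1/(\sigma^2-1)$. Then
$p\propto\ee^{-\beta\fstar}$, Assumption~\ref{asm:ratio} holds with
$\psi(x)=Cx^{-\beta}$, and $P(U)\asymp P(U')\asymp R^{-\beta}/\sqrt{\log R}$. Take
$R=N^{2\rhoH/(2\beta+1)}$. Then $NR^{-1-\beta}$ is a positive power of $N$, so
$NP(U)\ge R\log N$. Both bounds equal $N^{-\rhoH}$ up to logarithms.

Let $P=\calN(\xi,1)$. Now $P(U)$, $P(U')$, and $(P+Q)\{|\fstar|>\log(R/4)\}$ all equal
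$\exp(-(1+o(1))\log^2R/(2\xi^2))$. Fix $0<\delta<1$, and take
$\log R=2(1\pm\delta)\xi\sqrt{(\log N)/3}$, with the plus sign in the upper bound and
the minus sign in \eqref{eq:exchange}. In each case, the bound equals
$N^{-2/3}R^{1/3}$ up to logarithms. Since $\delta$ is arbitrary, the proof is complete.
\end{proof}

\subsection{Proof of the Bound for Logistic Trees}
\label{app:logistic}

We prove a logistic oracle inequality on each block of a coarse partition, and convert
it to Hellinger risk block by block.

\begin{proof}[\normalfont\textbf{Proof of Theorem~\ref{thm:logistic}}]
For a set $E$ of positive probability, let $v_E=\min\{P(E),Q(E)\}$ and
$R_E=\max\{P(E),Q(E)\}/v_E$. Put $\gamma=(2\beta+1)/(2\beta+2)$, so that
$\rhoL=\min\{\rho,\gamma\}$. Assumption~\ref{asm:ratio} gives
$R_Ev_E\le xv_E+\kappa x^{-\beta}$ for all $x\ge\ee$. The choice
$x=\ee v_E^{-1/(1+\beta)}$ yields
\begin{equation}\label{eq:ratio}
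R_E\le Cv_E^{2\gamma-2}.
\end{equation}

\emph{Step 1: blocks.} For $d\ge2$, the blocks are the cells of the regular grid of
size $G_0$. For $d=1$, the selected leaves contained in a common cell of that grid form
one block, and every other leaf is a block by itself. There are at most $2G_0$ blocks,
each is a box, and the selected partition is optimal within each. Since $\fstar$
oscillates by at most $1$ on a grid cell, a leaf $A$ of a block $U$ has
$R_A\le\ee R_U$. Leaves of probability zero do not contribute to the excess risk.

\emph{Step 2: an oracle inequality.} Since $P(\Omega_N),Q(\Omega_N)\ge1/2$,
Assumption~\ref{asm:smooth} gives $|\fstar|\le H:=C(\log N)^\zeta$ on $\Omega_N$. We
may assume $H\ge\log N$. For a box $A\subset\Omega_N$ and $|\theta|\le H$, define
\[
g_{A,\theta}(x,x')=\one_A(x)\log\frac{1+\ee^{-\theta}}{1+\ee^{-\fstar(x)}}
+\one_A(x')\log\frac{1+\ee^{\theta}}{1+\ee^{\fstar(x')}} .
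\]
Its mean under $P\otimes Q$ is $\int_A(p+q)\,\mathrm{kl}\,\dd\mu$. Here $\mathrm{kl}$
is the Kullback--Leibler divergence between the Bernoulli laws with log odds $\fstar$
and $\theta$. The mean is smallest at $\theta_A=\log(P(A)/Q(A))$, and we denote the
minimum by $\Delta(A)$.

A log-likelihood ratio $Y$ satisfies $\bbE\ee^{-Y}=1$, and
$y^2\le(2+|y|)(\ee^{-y}-1+y)$ for all real $y$. Here $|Y|\le2H$, so
$\bbE g_{A,\theta}^2\le8H\,\bbE g_{A,\theta}$. Boxes form a VC class and
$g_{A,\theta}$ is $2$-Lipschitz in $\theta$. Hence (F2) applies to the functions
$g_{A,\theta}/(8H)$ with $V=C$. Restricting the infimum in $\Ent(A)$ to $|\theta|\le H$
changes it by at most $1$. Let $\Sigma(A)$ be the total logistic loss of $\fstar$ on the
observations in $A$. With probability at least $1-1/N$, all boxes then satisfy
\[
\tfrac34N\Delta(A)-\lambda/2\le\Ent(A)-\Sigma(A)\le\tfrac54N\Delta(A)+\lambda/2 .
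\]
As $\Sigma$ is additive, the sum of $N\Delta(A)+\lambda$ over the selected leaves of a
block is at most three times the same sum for any competing partition of that block.

Fix a block $U$ and put $k=\max\{1,Nv_U\}$. As a competitor, intersect $U$ with the
regular grid of size $\lceil G_0k^{1-\rho}\rceil$. On each resulting cell $A'$, the
oscillation of $\fstar$ is at most $k^{-\rho/2}\le1$. Taylor's formula gives
$\Delta(A')\le Ck^{-\rho}\int_{A'}\min\{p,q\}\,\dd\mu$. Therefore the selected leaves
satisfy
\begin{equation}\label{eq:oracle}
\sum_{A\subset U}(N\Delta(A)+\lambda)\le(\log N)^Ck^{1-\rho}.
\end{equation}

\emph{Step 3: conversion to Hellinger risk.} A leaf $A$ with fitted value $\hat\theta$
contributes
\begin{equation}\label{eq:leaf}
\Bigl(\sqrt{P(A)Q(A)}-\int_A\sqrt{pq}\,\dd\mu\Bigr)
+\frac12\Bigl(\sqrt{P(A)}\,\ee^{-\hat\theta/4}
-\sqrt{Q(A)}\,\ee^{\hat\theta/4}\Bigr)^2
\end{equation}
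to $\calE[\flog]$. With $r=\ee^{\theta_A}$, the first term equals
$(2\sqrt r)^{-1}\int_A(\sqrt p-\sqrt{rq})^2\dd\mu$. The Kullback--Leibler divergence is
at least one minus the squared Hellinger affinity. At $\theta_A$, this reads
$(p+q)\,\mathrm{kl}\ge(\sqrt p-\sqrt{rq})^2/(1+r)$. So the first term is at most
$\sqrt{R_A}\,\Delta(A)$.

For the second term, write $x^2=n_P(A)+\log N$ and $y^2=n_Q(A)+\log N$, so that
$\ee^{\hat\theta/2}=x/y$. On the event \eqref{eq:counts}, we have
$|x-\sqrt{NP(A)}|\le C\sqrt{\log N}$ and $x^2\asymp NP(A)+\log N$, and likewise for $y$.
The second term is therefore at most
\[
\frac{C\log N}{N}\Bigl(\frac xy+\frac yx\Bigr)
\le\frac{C\log N}{N}\sqrt{\min\{R_A,\,1+NR_Av_A\}} .
\]

If $v_U\ge1/N$, then \eqref{eq:ratio} and \eqref{eq:oracle} bound the contribution of
$U$ by
\[
(\log N)^C\,v_U^{\gamma-1}\frac{(Nv_U)^{1-\rho}}{N}
=(\log N)^C\,v_U^{\gamma-\rho}N^{-\rho}\le(\log N)^CN^{-\rhoL}.
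\]
If $v_U<1/N$, then $U$ has at most $(\log N)^C$ leaves by \eqref{eq:oracle}. Each has
$NR_Av_A\le NR_Uv_U\le CN^{2-2\gamma}$, so the second terms in \eqref{eq:leaf} sum to at
most $(\log N)^CN^{-\gamma}$. The first terms sum to at most
$\sqrt{P(U)Q(U)}\le CN^{-\gamma}$. The complement of $\Omega_N$ contributes at most
$2/N$. Summing over the at most $2G_0$ blocks completes the proof.
\end{proof}

\end{document}
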